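# Convergence and Divergence of the Relaxed Proximal Point Algorithm with Variable Steps in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let $T$ be a maximal monotone operator with a zero on a real Hilbert space, and let $J_r$ be its resolvent. We study the iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nJ_{r_n}x_n$, where $\lambda_n\in[0,2]$ and $r_n>0$. We first assume that no subsequence of $\{(\lambda_n,r_n)\}$ tends to $(2,\infty)$, and prove that the iteration converges weakly to a zero for all $T$ and $x_0$ if and only if $\sum\lambda_n(2-\lambda_n)\min\{r_n^2,1\}=\infty$. The proof uses a Lyapunov function shared by relaxed resolvents with different steps. For bounded steps it also gives the optimal order of the residual at the last iterate. Next we show that the criterion fails without the assumption, even for convex minimization, and we find the exact condition when $\{r_n\}$ is nondecreasing and unbounded.

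*Key Words:* maximal monotone operator; proximal point algorithm; relaxation; Lyapunov function; weak convergence; rate of convergence.

## 1. INTRODUCTION

Let $T$ be a maximal monotone operator on a real Hilbert space $H$ with $T^{-1}0\ne\emptyset$, and put $J_r=(I+rT)^{-1}$. The relaxed proximal point algorithm seeks a zero of $T$ by

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nJ_{r_n}x_n,\qquad n=0,1,2,\ldots,\tag{1.1}$$

where $\lambda_n\in[0,2]$ and $r_n>0$. We call $\{(\lambda_n,r_n)\}$ *admissible* if $\{x_n\}$ converges weakly to a zero of $T$ for all such $H$ and $T$ and all $x_0\in H$. Three sufficient conditions are classical:

(A) $\inf\lambda_n>0$, $\sup\lambda_n<2$ and $\inf r_n>0$; see Eckstein and Bertsekas [8], and Rockafellar [14] for $\lambda_n=1$.

(B) $\lambda_n=1$ and $\sum r_n^2=\infty$; see Brézis and Lions [4].

(C) $r_n$ is constant and $\sum\lambda_n(2-\lambda_n)=\infty$; this follows from Reich's theorem [13] on Mann's iteration.

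Kamimura and Takahashi [11] treated (1.1) as an iteration of Mann type, with $\lambda_n\le1$, $\inf\lambda_n>0$ and $r_n\to\infty$. They identified its weak limit with the strong limit of the projections of $x_n$ onto $T^{-1}0$. See Combettes [6] for a survey, and Attouch and Cabot [1] and Ouyang [12] for further sufficient conditions.

Each of (A), (B) and (C) implies

$$\sum_{n=0}^\infty\lambda_n(2-\lambda_n)\min\{r_n^2,1\}=\infty,\tag{1.2}$$

and a rotation of the plane shows that (1.2) is necessary. The difficulty in proving sufficiency is that (1.2) directly yields a small residual only along a subsequence. Under (B) or (C) the residual decreases at each step, but this is no longer true when relaxation and variable steps occur together.

In this paper, motivated by [11], we first construct a function which is equivalent to the residual $\|x-J_\rho x\|/\rho$ and is not increased by any step with $|1-\lambda_n|r_n\le\rho$. With it we prove that (1.2) is equivalent to admissibility provided that

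$$\text{no subsequence of }\{(\lambda_n,r_n)\}\text{ tends to }(2,\infty).\tag{1.3}$$

This covers all bounded step sequences and all relaxation sequences with $\limsup\lambda_n<2$, without any regularity in $n$. In particular it contains (A), (B) and (C). The same function determines the worst value of $\|x_n-J_\rho x_n\|$ within a factor of 6 whenever $\rho\ge\max_{k<n}|1-\lambda_k|r_k$.

We then show that (1.3) cannot be dropped, and we characterize admissibility when $\{r_n\}$ is nondecreasing and unbounded. For example, let $\lambda_n=2-(n+1)^{-\alpha}$ and $r_n=\exp(n^\beta)$ with $\alpha,\beta>0$. Convergence holds for all operators in finite dimensions exactly when $\alpha\le1$, but in all Hilbert spaces exactly when $\alpha+\beta\le1$. Finally we treat $T=\partial f$. We do not obtain an exact criterion when (1.3) fails and $\{r_n\}$ is not monotone.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto $C$. We identify $T$ with its graph and put

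$$A_r=\frac{I-J_r}{r},\qquad U_{\lambda,r}=I-\lambda rA_r,\qquad U_n=U_{\lambda_n,r_n},\qquad \kappa_n=\lambda_n(2-\lambda_n).$$

The following facts can be found in [2]. The pair $(J_rx,A_rx)$ is the unique $(y,w)\in T$ with $x=y+rw$. The mappings $J_r$, $rA_r$ and $U_{\lambda,r}$, $0\le\lambda\le2$, are nonexpansive, and $\|A_rx\|\le\|w\|$ for $w\in Tx$. If $(y_i,w_i)\in T$, $y_i\rightharpoonup y$ and $w_i\to0$, then $0\in Ty$. Every monotone set has a maximal monotone extension.

For $r\le s$, monotonicity gives $\langle A_rx-A_sx,\,sA_sx-rA_rx\rangle\ge0$. Hence $(\|A_rx\|-\|A_sx\|)(r\|A_rx\|-s\|A_sx\|)\le0$, that is,

$$\|A_sx\|\le\|A_rx\|\le\frac sr\|A_sx\|.\tag{2.1}$$

In particular,

$$\min\{r,1\}\,\|A_\rho x\|\le r\|A_rx\|\qquad\text{for all }r>0,\ \rho\ge1.\tag{2.2}$$

An *exact sequence* is a sequence $\{x_n\}_{n\ge m}$, with any initial index $m$, such that $x_{n+1}=U_nx_n$. For it we write $y_n=J_{r_n}x_n$ and $w_n=A_{r_n}x_n$. If $u\in T^{-1}0$, then

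$$\|x_{n+1}-u\|^2=\|x_n-u\|^2-\kappa_nr_n^2\|w_n\|^2-2\lambda_nr_n\langle w_n,y_n-u\rangle.\tag{2.3}$$

Thus $\|x_n-u\|$ is nonincreasing and

$$\sum\kappa_nr_n^2\|w_n\|^2<\infty,\qquad\sum\lambda_nr_n\langle w_n,y_n-u\rangle<\infty.\tag{2.4}$$

Moreover $\langle x_n,u-u'\rangle$ converges for all zeros $u,u'$, so at most one weak cluster point of $\{x_n\}$ is a zero. Consequently, if $A_\rho x_n\to0$ for some $\rho>0$, then $\{x_n\}$ converges weakly to a zero.

As in [11, 14], we also allow errors:

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_n\tilde y_n,\qquad\|\tilde y_n-J_{r_n}x_n\|\le\delta_n,\qquad\sum\lambda_n\delta_n<\infty.\tag{2.5}$$

The next two lemmas use standard arguments.

**LEMMA 1.** *Suppose that every exact sequence converges weakly to a zero of $T$. Then every sequence satisfying* (2.5) *converges weakly to a zero $v$, and $P_{T^{-1}0}x_n\to v$.*

*Proof.* Let $\{x_n^m\}_{n\ge m}$ be the exact sequence with $x_m^m=x_m$, and let $v^m$ be its weak limit. Its distance to each zero is nonincreasing, so $P_{T^{-1}0}x_n^m\to v^m$ by [2, Corollary 5.8]; compare [11, Lemma 2]. Nonexpansiveness gives $\|x_n-x_n^m\|\le\sum_{k\ge m}\lambda_k\delta_k$ for $n\ge m$. Hence $\{v^m\}$ is a Cauchy sequence, and its limit has the required properties. ∎

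**LEMMA 2.** *Admissibility implies* (1.2). *Conversely, if* (1.2) *holds and $T^{-1}0\ne\emptyset$, then every exact sequence has a weak cluster point in $T^{-1}0$, and converges to it if $\dim H<\infty$.*

*Proof.* On $\mathbb R^2=\mathbb C$ let $Tx=i\theta x$, where $\theta>0$. By (2.3),

$$\|A_rx\|^2=\frac{\theta^2\|x\|^2}{1+r^2\theta^2},\qquad\|x_{n+1}\|^2=\Big(1-\frac{\kappa_nr_n^2\theta^2}{1+r_n^2\theta^2}\Big)\|x_n\|^2.\tag{2.6}$$

The factors are positive, so $x_n\to0$ with $x_0\neq0$ forces (1.2). Conversely, (1.2), (2.2) and (2.4) give $\liminf\|A_1x_n\|=0$, and so some weak cluster point is a zero. The last assertion follows from (2.3). ∎

## 3. STABILITY THEOREM

Fix $\rho>0$, and let $\mathcal M$ be the set of finitely supported probability measures on the graph of $T$. For $\mu\in\mathcal M$, integrating over $(y',w')\in T$, put

$$x(\mu)=\int(y'-\rho w')\,d\mu,\qquad L(\mu)=\int\langle w',y'-x(\mu)\rangle\,d\mu .$$

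Averages of points of the graph are familiar from the transportation formula of Burachik, Sagastizábal and Svaiter [5]. Here the minus sign in $x(\mu)$ turns one step of (1.1) into a convex combination of measures.

**LEMMA 3.** *Let $\mu\in\mathcal M$ and $x=x(\mu)$. Then $\rho\|A_\rho x\|^2\le L(\mu)$. If $\lambda\in[0,2]$, $r>0$ and $|1-\lambda|r\le\rho$, then there is $\nu\in\mathcal M$ such that $x(\nu)=U_{\lambda,r}x$ and $L(\nu)\le L(\mu)$.*

*Proof.* Put $\bar w=\int w'\,d\mu$, so that $\int(y'-x)\,d\mu=\rho\bar w$. For any $r>0$, let $y=J_rx$, $w=A_rx$ and

$$g(s)=(\rho-s)\langle\bar w,w\rangle+s\|w\|^2,\qquad s\in\mathbb R.$$

Since $y'-y=y'-x+rw$, monotonicity gives

$$0\le\int\langle w'-w,y'-y\rangle\,d\mu=L(\mu)-g(r).\tag{3.1}$$

The choice $r=\rho$ proves the first assertion. Monotonicity also gives

$$0\le\frac12\iint\langle w'-w'',y'-y''\rangle\,d\mu\,d\mu=L(\mu)-\rho\|\bar w\|^2,$$

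and hence

$$L(\mu)\ge2\rho\langle\bar w,w\rangle-\rho\|w\|^2=g(-\rho).\tag{3.2}$$

Now put $s=(\lambda-1)r$ and $\beta=\lambda r/(r+\rho)$. By assumption, $s\in[-\rho,r]$ and $\beta\in[0,1]$. Since $g$ is affine, (3.1) and (3.2) imply $g(s)\le L(\mu)$. Let $\nu=(1-\beta)\mu+\beta\delta_{(y,w)}$, where $\delta_{(y,w)}$ is the unit mass at $(y,w)$. Then

$$x(\nu)=x-\beta(r+\rho)w=x-\lambda rw=U_{\lambda,r}x.$$

Using $y-x(\nu)=sw$ and $(1-\beta)\lambda r=\beta(\rho-s)$, we obtain

$$\begin{aligned}L(\nu)&=(1-\beta)\big(L(\mu)+\lambda r\langle\bar w,w\rangle\big)+\beta s\|w\|^2\\&=(1-\beta)L(\mu)+\beta g(s)\le L(\mu).\qquad∎\end{aligned}$$

**THEOREM 4.** *Let $T$ be maximal monotone and let $\rho>0$. There is a function $V_\rho:H\to[0,\infty)$, with Lipschitz constant $1/\rho$, such that*

$$\|A_\rho x\|\le V_\rho(x)\le3\|A_\rho x\|\qquad\text{for all }x\in H,\tag{3.3}$$

*and, whenever $\lambda\in[0,2]$, $r>0$ and $|1-\lambda|r\le\rho$,*

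$$V_\rho(U_{\lambda,r}x)\le\min\{V_\rho(x),\,3\|A_rx\|\}.\tag{3.4}$$

*In particular, $\|A_\rho Ux\|\le3\|A_\rho x\|$ for every finite product $U$ of such mappings $U_{\lambda,r}$.*

*Proof.* Define

$$V_\rho(x)=\inf_{\mu\in\mathcal M}\Big\{\sqrt{L(\mu)/\rho}+\|x-x(\mu)\|/\rho\Big\}.$$

Both $V_\rho$ and $A_\rho$ have Lipschitz constant $1/\rho$. Hence the first assertion of Lemma 3 gives $\|A_\rho x\|\le V_\rho(x)$. The second assertion and the nonexpansiveness of $U_{\lambda,r}$ give $V_\rho(U_{\lambda,r}x)\le V_\rho(x)$.

If $\mu$ is the unit mass at $(y,w)\in T$, then $x(\mu)=y-\rho w$ and $L(\mu)=\rho\|w\|^2$. Thus $V_\rho(y+sw)\le3\|w\|$ for $|s|\le\rho$. The remaining inequalities follow from $x=J_\rho x+\rho A_\rho x$ and $U_{\lambda,r}x=J_rx+(1-\lambda)rA_rx$. ∎

The residual itself cannot serve as $V_\rho$. Indeed, the pairs

$$\big((-15,0),(15,0)\big),\qquad\big((-30,-15),(10,5)\big),\qquad\big((-57,-24),(9,8)\big)$$

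form a monotone set in $\mathbb R^2\times\mathbb R^2$. For any maximal extension, $\|A_30\|^2=125$ and $\|A_3U_{2,1}0\|^2=145$.

## 4. WEAK CONVERGENCE THEOREM

Condition (1.3) holds exactly when there is $\rho\ge1$ such that

$$\lambda_n\le2-1/\rho\qquad\text{whenever }r_n>\rho.\tag{4.1}$$

**LEMMA 5.** *Suppose that $T^{-1}0\ne\emptyset$ and that $\rho\ge1$ satisfies* (4.1). *Let $\{x_n\}$ be exact, and let $\omega_n\in[0,1]$ satisfy $\omega_n=\kappa_n$ whenever $r_n>1$. If $\sum\omega_n=\infty$ and $\sum\omega_n\|A_\rho x_n\|^2<\infty$, then $A_\rho x_n\to0$.*

*Proof.* Put $a_n=V_\rho(x_n)$. Let $b_n=r_n\|w_n\|$ if $r_n>\rho$, and $b_n=0$ otherwise. We claim that

$$a_{n+1}\le a_n+\omega_nb_n.$$

If $r_n\le\rho$, this follows from (3.4). If $r_n>\rho$, it follows from the Lipschitz property of $V_\rho$, because $\lambda_n/\rho\le\kappa_n=\omega_n$. Therefore

$$a_{n+1}^2\le a_n^2+\omega_n(a_n^2+2b_n^2).$$

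The last term is summable by (3.3) and (2.4), so $\{a_n\}$ converges. Since $\sum\omega_na_n^2<\infty$ and $\sum\omega_n=\infty$, the limit is zero. ∎

**THEOREM 6.** *Let $\{\lambda_n\}\subset[0,2]$ and $\{r_n\}\subset(0,\infty)$ satisfy* (1.3). *Then $\{(\lambda_n,r_n)\}$ is admissible if and only if* (1.2) *holds. In that case, for every maximal monotone $T$ with a zero, every sequence satisfying* (2.5) *converges weakly to $\lim_nP_{T^{-1}0}x_n$.*

*Proof.* Necessity was shown in Lemma 2. Assume (1.2) and put $\omega_n=\kappa_n\min\{r_n^2,1\}$. By (2.2) and (2.4), Lemma 5 applies to every exact sequence. Hence every exact sequence converges weakly to a zero, and Lemma 1 completes the proof. ∎

In particular, the scheme $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$ of [11], with arbitrary $\alpha_n\in[0,1]$ and $r_n>0$, converges weakly to a zero for all $T$ and $x_0$ if and only if $\sum(1-\alpha_n)\min\{r_n^2,1\}=\infty$.

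We turn to the rate of convergence. Estimates of the following kind are known for $\lambda_n=1$ [4] and for constant steps [7]. Gu and Yang [10] found the best constant when $\lambda_n=1$ and the step is constant.

**THEOREM 7.** *Let $n\ge1$ and $\rho>0$ satisfy $|1-\lambda_k|r_k\le\rho$ for all $k<n$, and put*

$$\tau=\rho^2+\sum_{k<n}\lambda_k(2-\lambda_k)r_k^2.$$

*If $T$ is maximal monotone with a zero and $d=\operatorname{dist}(x_0,T^{-1}0)$, then* (1.1) *satisfies*

$$\|A_\rho x_n\|\le\frac{3d}{\sqrt\tau}.$$

*For each such choice of parameters, there is a maximal monotone operator on $\mathbb R^2$ with $T^{-1}0=\{0\}$ such that $\|A_\rho x_n\|\ge d/(2\sqrt\tau)$ for all $x_0$.*

*Proof.* For $k<n$, Theorem 4 gives $\|A_\rho x_n\|\le V_\rho(x_{k+1})\le3\|w_k\|$. Let $u=P_{T^{-1}0}x_0$. Since $\rho\|A_\rho x_n\|\le\|x_n-u\|$, it follows from (2.3) that

$$\frac\tau9\|A_\rho x_n\|^2\le\|x_n-u\|^2+\sum_{k<n}\kappa_kr_k^2\|w_k\|^2\le d^2.$$

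For the lower bound, take $\theta^2=1/(2\tau)$ in (2.6). Then $\|A_\rho x_n\|^2\ge\theta^2(1-\theta^2\tau)d^2=d^2/(4\tau)$. ∎

## 5. CONVERGENCE THEOREM FOR INCREASING STEPS

Suppose that $\{r_n\}$ is nondecreasing and $r_n\to\infty$. For $p\le q$ put

$$D(p,q)=\frac1{r_p^2}\sum_{k<p}\kappa_kr_k^2+\sum_{k=p}^q\kappa_k .$$

We shall need the following condition: there is $c>0$ such that, for all $p\le q$,

$$\sum_{k=p}^q\lambda_k\ge\frac1c\quad\Longrightarrow\quad D(p,q)\ge c.\tag{5.1}$$

To prove its necessity, we prescribe an approximate orbit and then extend the operator. Extension from a prescribed orbit was used to disprove strong convergence by Genel and Lindenstrauss [9]; see also Bauschke and Tung [3]. Our orbit must in addition return infinitely often to one fixed direction. We prepare three lemmas.

**LEMMA 8.** *Let $(y,w)\in T$, $\lambda\in[0,2]$, $r>0$ and $\gamma=\lambda r$. Then, for all $x\in H$,*

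$$\Big\|U_{\lambda,r}x-\Big(y-\frac\gamma2w\Big)\Big\|^2\le\Big\|x-\Big(y+\frac\gamma2w\Big)\Big\|^2+\frac14\lambda(2-\lambda)r^2\|w\|^2.$$

*Proof.* Put $w'=A_rx$ and $h=x-y-\gamma w/2=(J_rx-y)+rw'-\gamma w/2$. The left side equals $\|h-\gamma(w'-w)\|^2$. Since $\langle w'-w,J_rx-y\rangle\ge0$, it is at most

$$\|h\|^2-\gamma(2r-\gamma)\langle w'-w,w'\rangle.$$

Finally, $\langle w'-w,w'\rangle\ge-\|w\|^2/4$. ∎

**LEMMA 9.** *Let $K$ be a closed subspace of $\ell^2$ of infinite codimension. Let $a,b,z\in K$ be nonzero and mutually orthogonal, with $\|a+b\|=\|z\|=1$, and let $N\ge2$ be even. There are unit vectors $\xi_0=a+b,\xi_1,\ldots,\xi_N$ such that $\bar\xi_j=(\xi_j+\xi_{j+1})/2$ and $d_j=\xi_j-\xi_{j+1}$ satisfy, for $0\le i,j<N$:*

(i) $\langle d_i,\bar\xi_j\rangle\le0$, $\langle d_j,\bar\xi_j\rangle=0$ *and* $\langle d_j,\xi_N\rangle<0$;

(ii) $P_K\xi_N=a$, $P_K\bar\xi_j=a\pm(b\pm\|b\|z)/(2N)$ *for suitable signs, and* $P_Kd_j\in[-2,2]\,b+\mathbb Rz$;

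(iii) $|\langle\xi_{N/2},z\rangle|=\|b\|/2$.

*Proof.* Put $\sigma=\|b\|^2/N$. Take an $N$-dimensional space spanned by $b$, $z$ and vectors orthogonal to $K$. It has an orthogonal basis $g_0,\ldots,g_{N-1}$ such that

$$\|g_i\|^2=\sigma,\qquad\sum_ig_i=b,\qquad\sum_{i\ge N/2}g_i-\sum_{i<N/2}g_i=\|b\|z.$$

Then $P_Kg_i=(b\pm\|b\|z)/N$, with the plus sign for $i\ge N/2$. Choose mutually orthogonal $h_0,\ldots,h_{N-1}$, orthogonal to $K$ and to all $g_i$, with $\|h_i\|^2=\sigma$. Define the unit vectors

$$\xi_j=a+\sum_{i<j}h_i+(-1)^j\sum_{i\ge j}g_i.$$

We have

$$\bar\xi_j=a+\sum_{i<j}h_i+\frac{h_j+(-1)^jg_j}2,\qquad d_j=-h_j+(-1)^j\Big(g_j+2\sum_{i>j}g_i\Big).$$

Thus $\langle d_i,\bar\xi_j\rangle$ equals $0$ for $j\le i$ and $((-1)^{i+j}-1)\sigma$ for $j>i$. Also $\langle d_j,\xi_N\rangle=-\sigma$. This proves (i). Assertions (ii) and (iii) follow from the formula for $P_Kg_i$. ∎

**LEMMA 10.** *Suppose that $\{r_n\}$ is nondecreasing, $r_n\to\infty$, $\sum\kappa_n=\infty$, and* (5.1) *fails for every $c>0$. Let $E\subset\ell^2$ be a finite-dimensional subspace, let $e,z\in E$ be orthonormal, and let $m\ge0$ and $0<\eta<1$. There are $n>m$, a unit vector $e'\perp z$ and a finite monotone set $G$ with the following properties.*

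(a) *$\langle w,y-te'\rangle>0$ for all $(y,w)\in G$ and $t\in[0,1]$.*

(b) *$P_Ee'\in[0,1]e$, and each $(y,w)\in G$ satisfies $\|w\|\le\eta$ and $\operatorname{dist}(P_Ey,[0,1]e)\le\eta$.*

(c) *For every maximal monotone $T\supset G\cup\{(0,0)\}$, the exact sequence with $x_m=e$ satisfies $\|x_n-e'\|\le\eta$, and $|\langle x_l,z\rangle|\ge1/12-\eta$ for some $l\in[m,n]$.*

*Proof.* Fix an even $N\ge1/\eta$. Take $\varepsilon>0$ with $2\sqrt\varepsilon<\eta$ and $1/\varepsilon\ge2N+1$. There are $p\le q$ such that

$$\sum_{k=p}^q\lambda_k\ge1/\varepsilon,\qquad D(p,q)\le\varepsilon,\qquad p>m,\qquad\rho:=r_p\ge1/\varepsilon.$$

Indeed, for pairs violating (5.1) with $c\to0$ we have $q\to\infty$, and then $p\to\infty$ because $\sum\kappa_n=\infty$.

The indices $k\in[p,q]$ with $\lambda_k<1$ satisfy $\lambda_k\le\kappa_k$, so their $\lambda_k$ add up to at most $\varepsilon$. Hence at least $N$ indices in $[p,q]$ have $\lambda_k\ge1$. Denote the first $N$ by $k_0<\cdots<k_{N-1}$, and put

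$$n=k_{N-1}+1,\qquad\mathcal I=\{m,\ldots,p-1\}\cup\{k_0,\ldots,k_{N-1}\}.$$

We shall define unit vectors $\hat x_m,\ldots,\hat x_n$ and pairs $(\hat y_k,\hat w_k)$ such that

$$\hat x_k=\hat y_k+\frac{\lambda_kr_k}2\hat w_k,\qquad\hat x_{k+1}=\hat y_k-\frac{\lambda_kr_k}2\hat w_k\qquad(k\in\mathcal I),\tag{5.2}$$

while $\hat x_{k+1}=\hat x_k$ for the other indices.

*The indices $k<p$.* Let $S=d/dt$, a skew-adjoint operator on $L^2(\mathbb R)$. Put $\phi(t)=\sqrt{12}\,(\exp t-\exp2t)$ for $t<0$, and $\phi(t)=0$ for $t\ge0$. Then $\|\phi\|=1$ and $\|S\phi\|^2=2$. For $s>0$,

$$(I+sS)^{-1}g(t)=\int_0^\infty\exp(-u)\,g(t-su)\,du.$$

Let $F(t)$ be a product of a polynomial of degree at most one and factors of the form $(1+st)^{-1}$ or $(1-st)/(1+st)$, with $s\ge0$. The integral formula shows that $F(S)\phi$ equals $\sqrt{12}\,(F(1)\exp t-F(2)\exp2t)$ for $t<0$. By integration,

$$\langle F(S)\phi,\phi\rangle=2F(1)-F(2),\qquad\langle F(S)\phi,S\phi\rangle=2F(2)-2F(1).\tag{5.3}$$

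Identify $L^2(\mathbb R)$ isometrically with a subspace $K_0$ of $\ell^2$ so that $\phi=e$, $K_0\cap e^\perp$ is orthogonal to $E$, and $K=K_0+E$ has infinite codimension. Then $z\perp K_0$, and $P_Ex=\langle x,\phi\rangle e$ for $x\in K_0$.

For $m\le k<p$ put $s_k=\lambda_kr_k/(4\rho)\in[0,1/2]$, and define

$$\hat x_m=\phi,\qquad\hat y_k=(I+s_kS)^{-1}\hat x_k,\qquad\hat w_k=\frac{S\hat y_k}{2\rho},\qquad\hat x_{k+1}=(I-s_kS)\hat y_k.$$

These satisfy (5.2). The operators $(I-s_kS)(I+s_kS)^{-1}$ are orthogonal and commute with $S$. Hence $\|\hat x_k\|=1$, $\|S\hat x_k\|^2=2$ and $\|\hat w_k\|\le1/\rho$. Put

$$a=\frac{32\hat x_p-4S\hat x_p}{33},\qquad b=\frac{\hat x_p+4S\hat x_p}{33}.$$

Then $a+b=\hat x_p$, $a\perp b$ and $\|b\|^2=1/33$.

Every product $F$ of factors $(1+s_it)^{-1}$ and $(1-s_it)/(1+s_it)$ satisfies $0\le F(2)\le F(1)$ and $F(1)>0$. By (5.3), therefore, $\langle\hat y_k,\phi\rangle\ge0$ and $\langle a,\phi\rangle\ge0$. Since $\|\hat y_k\|,\|a\|\le1$,

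$$P_E\hat y_k\in[0,1]e,\qquad P_Ea\in[0,1]e.\tag{5.4}$$

Next fix $k\in[m,p)$ and take

$$F(t)=\frac1{1+s_kt}\prod_{k<i<p}\frac{1-s_it}{1+s_it}.$$

We have $\hat y_k=(I-s_kS)^{-1}\hat x_{k+1}$. Taking adjoints and cancelling the common orthogonal factors, we get

$$\langle\pi(S)\hat x_p,S^j\hat y_k\rangle=\langle(\pi F)(S)\phi,S^j\phi\rangle\qquad(j=0,1)$$

for every polynomial $\pi$ of degree at most one. Put $X=F(1)-F(2)\ge0$ and $Y=F(2)\ge0$, so that $X+Y>0$. Then (5.3) yields

$$\begin{aligned}33\langle a,S\hat y_k\rangle&=-56X-8Y,\\33\langle b,S\hat y_k\rangle&=-10X+8Y,\\33\langle b,\hat y_k\rangle&=10X+Y.\end{aligned}\tag{5.5}$$

*The indices $k\ge p$.* Apply Lemma 9 to $K,a,b,z,N$. For $p\le k\le n$ let $\hat x_k=\xi_j$, where $j$ is the number of indices $k_i$ smaller than $k$. Put

$$\hat y_{k_j}=\bar\xi_j,\qquad\hat w_{k_j}=\frac{d_j}{\lambda_{k_j}r_{k_j}},\qquad e'=\xi_N.$$

Then (5.2) holds, $\|\hat w_{k_j}\|\le2/r_{k_j}\le2/\rho$, and $e'\perp z$.

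*Monotonicity.* For every $k\in\mathcal I$ we have $0<\|\hat y_k\|\le1$ and $\langle\hat w_k,\hat y_k\rangle=0$. Hence the pairs form a monotone set if

$$B_{kl}:=\langle\hat w_k,\hat y_l\rangle+\langle\hat w_l,\hat y_k\rangle\le0\qquad(k,l\in\mathcal I).$$

For $k,l<p$ this follows from skew-adjointness, and for $k,l\ge p$ from Lemma 9(i). Let $k<p\le l$. By Lemma 9(ii), $P_{K_0}\hat y_l=a\pm b/(2N)$ and $P_{K_0}\hat w_l\in[-2/\rho,2/\rho]\,b$. Since $N\ge2$, (5.5) gives

$$66\rho B_{kl}\le-56X-8Y+\tfrac14(10X+8Y)+4(10X+Y)\le0.$$

Also $\langle\hat w_k,e'\rangle<0$ for all $k\in\mathcal I$, by (5.5) and Lemma 9. For $\zeta>0$ define the monotone set

$$G=\{(\hat y_k,\hat w_k+\zeta\hat y_k):k\in\mathcal I\}.$$

If $\zeta$ is small, then (a) holds at $t=0$ and $t=1$, and hence on $[0,1]$. Property (b) follows from (5.4), Lemma 9(ii) and $2/\rho<\eta$.

*Comparison with the exact sequence.* Let $T$ and $\{x_k\}$ be as in (c), and put $t_k=\|x_k-\hat x_k\|$. For $k\in\mathcal I$, Lemma 8 and (5.2) give

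$$t_{k+1}\le(t_k^2+c_k)^{1/2}+2\zeta r_k,\qquad c_k=\tfrac14\kappa_kr_k^2(\|\hat w_k\|+\zeta)^2.$$

For the other indices, $0\in T0$ gives $\|x_{k+1}-x_k\|\le\lambda_k\|x_k\|\le\lambda_k$, and so $t_{k+1}\le t_k+\lambda_k$. By induction,

$$\max_{m\le k\le n}t_k\le\Big(\sum_{k\in\mathcal I}c_k\Big)^{1/2}+2\zeta\sum_{k\in\mathcal I}r_k+\varepsilon.$$

The right side does not depend on $T$. As $\zeta\to0$, its limit is at most $D(p,q)^{1/2}+\varepsilon<\eta$. Since $\hat x_n=e'$ and $|\langle\xi_{N/2},z\rangle|=1/(2\sqrt{33})>1/12$, property (c) holds for small $\zeta$. ∎

**THEOREM 11.** *Let $\{\lambda_n\}\subset[0,2]$, and let $\{r_n\}\subset(0,\infty)$ be nondecreasing with $r_n\to\infty$. Then $\{(\lambda_n,r_n)\}$ is admissible if and only if $\sum\kappa_n=\infty$ and* (5.1) *holds for some $c>0$. In that case the conclusion of Theorem* 6 *concerning* (2.5) *also holds.*

*Proof.* We first prove sufficiency. Let $\{x_n\}$ be exact and let $u\in T^{-1}0$. Since $x_n$ and $y_n$ are bounded and $r_n\to\infty$, we have $w_n\to0$. Thus all weak cluster points of $\{y_n\}$ are zeros. Moreover,

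$$\|w_{k+1}\|\le\|A_{r_k}x_{k+1}\|\le\|w_k\|.\tag{5.6}$$

The first inequality follows from (2.1). The second follows from $\|U_k^2x_k-U_kx_k\|\le\|U_kx_k-x_k\|$ if $\lambda_k>0$, and is trivial otherwise.

Let $h$ be a unit vector orthogonal to $T^{-1}0-u$. Then $\langle y_k-u,h\rangle\to0$. Given $\varepsilon>0$, choose $m$ such that

$$\sum_{k\ge m}\kappa_kr_k^2\|w_k\|^2\le\varepsilon^2,\qquad|\langle y_k-u,h\rangle|\le\varepsilon\quad(k\ge m).$$

For large $n$, let $p$ be the largest index with $\sum_{k=p}^{n-1}\lambda_k\ge1/c$. This sum is at most $2+1/c$, and $p\to\infty$ as $n\to\infty$. We may therefore assume that $p\ge m$ and $\sum_{k<m}\kappa_kr_k^2\le cr_p^2/2$.

Let $\eta=r_j\|w_j\|$ be the least of the numbers $r_k\|w_k\|$, $p\le k<n$. By (5.6), $\|w_k\|\ge\eta/r_p$ for $m\le k<p$. Hence

$$\varepsilon^2\ge\eta^2\big(D(p,n-1)-c/2\big)\ge c\eta^2/2.$$

Now $|\langle x_j-u,h\rangle|\le\eta+\varepsilon$, and step $k\ge j$ increases $|\langle x_k-u,h\rangle|$ by at most $\lambda_k\varepsilon$. Therefore

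$$|\langle x_n-u,h\rangle|\le\big(\sqrt{2/c}+3+1/c\big)\varepsilon.$$

Thus $\langle x_n,h\rangle$ converges for all $h\perp T^{-1}0-u$. By Section 2 it also converges for $h\in T^{-1}0-u$. These vectors span a dense subspace, so $\{x_n\}$ converges weakly. The limit is a zero by Lemma 2, and Lemma 1 applies.

We next prove necessity. By Lemma 2, we may assume that $\sum\kappa_n=\infty$ and that (5.1) fails for every $c$. Fix orthonormal $e_0,z\in\ell^2$, and put $m_0=0$ and $G_0=\emptyset$. Suppose that we have an index $m_i$, a unit vector $e_i\perp z$ and a finite monotone set $G_i$ such that

$$\langle w,y-te_i\rangle>0\qquad\text{for all }(y,w)\in G_i,\ t\in[0,1].\tag{5.7}$$

Let $E$ be spanned by $z$, $e_i$ and the vectors occurring in $G_i$. Choose $0<\eta_i\le2^{-i}/60$ so that the left side of (5.7) always exceeds $\eta_i(\|w\|+\|y\|)$. Apply Lemma 10 to $E,e_i,z,m_i,\eta_i$, and put $m_{i+1}=n$, $e_{i+1}=e'$ and $G_{i+1}=G_i\cup G$. For $(y,w)\in G_i$ and $(y',w')\in G$, properties (a) and (b) give

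$$\langle w-w',y-y'\rangle\ge\langle w,y-P_Ey'\rangle-\eta_i\|y\|>0.$$

So $G_{i+1}$ is monotone. Also (5.7) holds for $i+1$, by (a) and $P_Ee'\in[0,1]e_i$.

By (5.7) with $t=0$, the set $\{(0,0)\}\cup\bigcup_iG_i$ is monotone. Let $T$ be a maximal extension, and generate (1.1) from $x_0=e_0$. Property (c) and nonexpansiveness give $\|x_{m_i}-e_i\|\le\sum_{j<i}\eta_j$. For the same reasons there are $l_i\in[m_i,m_{i+1}]$ such that

$$|\langle x_{m_i},z\rangle|\le\frac1{30},\qquad|\langle x_{l_i},z\rangle|\ge\frac1{12}-\frac1{30}=\frac1{20}.$$

Hence $\{x_n\}$ does not converge weakly. ∎

Theorems 6 and 11 together decide admissibility for every monotone step sequence and every relaxation sequence in $[0,2]$.

**COROLLARY 12.** *Let $\lambda_n\to2$, and let $\{r_n\}$ be nondecreasing with $r_n\to\infty$. Then $\{(\lambda_n,r_n)\}$ is admissible if and only if*

$$\liminf_{n\to\infty}\frac1{r_n^2}\sum_{k<n}(2-\lambda_k)r_k^2>0.\tag{5.8}$$

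*Proof.* We may replace $2-\lambda_k$ by $\kappa_k$ in (5.8). Suppose that (5.8) holds. Then $\sum\kappa_k=\infty$, since otherwise the limit would be zero by dominated convergence. Also $D(p,q)$ is bounded away from zero for all $p\ge p_0$, say, while $D(p,q)\to\infty$ as $q\to\infty$ for each $p<p_0$. This gives (5.1) for small $c$.

If (5.8) fails, then for each $c$ condition (5.1) is violated by $q=p+\lceil1/c\rceil$ and a suitable large $p$, because $\kappa_k\to0$. ∎

For $\lambda_n=2-(n+1)^{-\alpha}$ and $r_n=\exp(n^\beta)$ with $\alpha,\beta>0$, the expression in (5.8) is asymptotic to $n^{1-\alpha-\beta}/(2\beta)$ if $\beta<1$, and tends to zero if $\beta\ge1$. With Lemma 2, this proves the assertion in the introduction.

The next result shows that (1.3) is the weakest possible restriction on the range of the parameters.

**COROLLARY 13.** *Let $\Sigma\subset(0,2)\times(0,\infty)$. Every sequence in $\Sigma$ satisfying* (1.2) *is admissible if and only if $\Sigma$ contains no sequence tending to $(2,\infty)$.*

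*Proof.* One direction is Theorem 6. For the other, build a sequence in blocks. If block $i\ge1$ begins at $p$, choose $(\lambda,r)\in\Sigma$ with $\lambda>2-1/i$, with $r$ larger than $i$ and all previous steps, and with $r^{-2}\sum_{k<p}r_k^2\le1/i$. Repeat this pair at least $1/(\lambda(2-\lambda))$ times. Then (1.2) holds and (5.8) fails. ∎

## 6. APPLICATIONS TO CONVEX MINIMIZATION

Let $f:H\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, and let $T=\partial f$. Then

$$J_rx=\operatorname*{argmin}_{y\in H}\Big\{f(y)+\frac1{2r}\|y-x\|^2\Big\}.$$

The case $\lambda_n=1$ of the next theorem is due to Brézis and Lions [4]; compare also [11, Theorem 7].

**THEOREM 14.** *Suppose that* (1.3) *holds and that*

$$\sum_{n=0}^\infty\lambda_n(2-\lambda_n)\min\{r_n,1\}=\infty.\tag{6.1}$$

*If $f$ has a minimizer, then every sequence satisfying* (2.5) *converges weakly to a minimizer. When $\limsup\lambda_n<2$, condition* (6.1) *is also necessary for this to hold for all $f$.*

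*Proof.* Take $\rho\ge1$ as in (4.1), a minimizer $u$ and an exact sequence. We have

$$\frac\rho2\|A_\rho y_n\|^2\le f(y_n)-f(J_\rho y_n)\le f(y_n)-f(u)\le\langle w_n,y_n-u\rangle,$$

and $\|A_\rho x_n\|\le\|A_\rho y_n\|+r_n\|w_n\|$. With $\omega_n=\kappa_n\min\{r_n,1\}$, it follows that

$$\omega_n\|A_\rho x_n\|^2\le8\lambda_nr_n\langle w_n,y_n-u\rangle+2\kappa_nr_n^2\|w_n\|^2.$$

Now (2.4) and Lemmas 5 and 1 prove convergence.

If $\limsup\lambda_n<2$ and (6.1) fails, then $\sum\lambda_n\min\{r_n,1\}<\infty$. For $f(x)=\theta x^2/2$ on $\mathbb R$, step $n$ multiplies $x_n$ by $1-\lambda_nr_n\theta/(1+r_n\theta)$. Choose $\theta>0$ outside the countable set on which some factor vanishes. The product of the factors then has a nonzero limit. ∎

The restriction (1.3) cannot be dropped here either. The next theorem applies, for example, to $\lambda_n=2-1/(n+1)$ and $r_n=n!$, which satisfy (1.2) and (6.1).

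**THEOREM 15.** *Let $\lambda_n\to2$, and let $\{r_n\}$ be nondecreasing with $\liminf_nr_n^{-1}\sum_{k<n}r_k=0$. There are a Lipschitz convex function on $\ell^2$ with a minimizer and a starting point for which* (1.1) *does not converge weakly.*

*Proof.* We proceed in stages as in Theorem 11, starting with $m_0=0$, orthonormal $e_0,z$ and an empty family of functions. Before stage $i$ we have an index $m_i$, a unit vector $e_i\perp z$ and finitely many continuous affine functions $\psi$. Each has a point $y_\psi$ in the unit ball, and for all members $\psi,\psi'$ of the family,

$$\psi(y_\psi)>0,\qquad\psi'(y_\psi)\le\psi(y_\psi),\qquad\psi<0\ \text{ on }[0,1]e_i.\tag{6.2}$$

Let $E$ be spanned by $z$, $e_i$ and the gradients of these functions. Take a unit vector $g\perp E$, and apply Lemma 9 with $K=E+\mathbb Rg$, $a=(e_i+g)/2$ and $b=(e_i-g)/2$. Since $P_Ea=e_i/2$, for large $N$ all the existing functions are negative at every $\bar\xi_j$ and on $[0,1]\xi_N$. Fix such an $N$ and put $e_{i+1}=\xi_N$.

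Given $0<\varepsilon\le1$, choose $p>m_i$ such that $\lambda_k\ge1$ for $k\ge p$ and

$$r_p\ge1/\varepsilon,\qquad\sum_{k<p}r_k\le\varepsilon r_p,\qquad\sum_{k=p}^{p+N-1}\kappa_k\le\varepsilon.$$

Put $m_{i+1}=p+N$. With $0<\zeta\le1/r_p$, add the functions

$$\psi_j(x)=\Big\langle\frac{d_j}{\lambda_{p+j}r_{p+j}}+\zeta\bar\xi_j,\,x\Big\rangle-\frac\zeta2\|\bar\xi_j\|^2,\qquad y_{\psi_j}=\bar\xi_j\qquad(0\le j<N).$$

Their gradients have norm at most $3/r_p$. Thus they are at most $3\varepsilon$ at the earlier points $y_\psi$. By Lemma 9(i),

$$\psi_l(\bar\xi_j)\le\frac\zeta2\|\bar\xi_j\|^2=\psi_j(\bar\xi_j),$$

and $\psi_j$ is negative at $0$ and, for small $\zeta$, at $\xi_N$. Hence (6.2) persists if $\varepsilon$ and then $\zeta$ are small enough.

Let $f$ be the supremum of $0$ and all the functions constructed. Then $f$ is convex and Lipschitz, $f\ge0=f(0)$, and $\nabla\psi\in\partial f(y_\psi)$ for each $\psi$.

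Near $e_i$, the functions from stages before $i$ are negative. Hence $f$ has Lipschitz constant at most $3/r_p$ there, and $\|U_ke_i-e_i\|\le6r_k/r_p$. The exact sequence with $x_{m_i}=e_i$ therefore satisfies $\|x_p-e_i\|\le6\varepsilon$. The comparison at the end of the proof of Lemma 10 now gives, for small $\zeta$,

$$\|x_{p+j}-\xi_j\|\le6\varepsilon+2\sqrt\varepsilon\qquad(0\le j\le N).$$

Choose $\varepsilon$ at stage $i$ so that this bound is at most $2^{-i}/60$. Since $|\langle\xi_{N/2},z\rangle|=\|b\|/2>1/12$, the last paragraph of the proof of Theorem 11 shows that the sequence starting at $e_0$ does not converge weakly. ∎
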